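# Similarity Understates Hierarchy: How Many Similar Competitors Can Be Ranked?

Claude

*Autonomous unpublished manuscript*

## Abstract

A few similar competitors usually form a hierarchy. Many similar competitors need not. How large is the largest hierarchy among them? Draw $n$ competitors independently from a continuous, compactly supported trait density contracted to width $\kappa$. Suppose that performance is smooth, that its gradient is nonzero at the point of contraction, and that the trait interactions transverse to the gradient have rank $2m-2\ge 2$. Generically, $m=\lceil T/2\rceil$ for $T\ge3$ traits. We show that, for $\kappa^{-1}\ll n\le\kappa^{-m-1}$, the largest transitive subpopulation has $\kappa^{-1}(n\kappa)^{\gamma_m+o(1)}$ members, where $\gamma_m<1$ depends on $m$ alone. For generic quadratic games with an odd number of traits and small $\kappa$, the upper limit on $n$ is unnecessary. Selecting competitors so similar that a rating orders them yields the exponent $1/m$. That exponent is never optimal. We prove that $\gamma_m>1.2/m$ and that $cm^{-2/3}\le\gamma_m\le Cm^{-1/2}$, though we do not find its exact value. For $\kappa^{-1}\ll n\le\kappa^{-2}$, the same exponent governs the probability that the entire population is transitive. The upper bound rests on a geometric inequality: a list of unit vectors in $\mathbb R^{2m}$, each with symplectic product at least $\delta$ against all later ones, has length at most $(2m/\delta)^{C\sqrt m}$.

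## 1 Introduction

### 1.1 Motivation

Similarity makes cycles rare, but a large population offers many chances to form one. How much of that population can still be ranked?

Cebra and Strang [1] proposed similarity as a general source of hierarchy. Suppose that advantage depends smoothly on traits, and that traits concentrate within distance $\kappa$ of a point with nonzero gradient. They showed that the cyclic share of competition, measured by the Helmholtz-Hodge decomposition [3], is $\mathcal O(\kappa^2)$. They later showed that a network of fixed size is transitive with probability tending to one [2].

These results leave open what survives when the population is too large to be transitive. The natural remnant is the largest group that can be ranked without a single upset. The similarity mechanism suggests how to find it. Keep competitors who differ in rating, but who agree so closely in their other traits that the cyclic terms cannot overturn any result.

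Is this how the largest hierarchies form? In the setting below it is not. Polynomially larger hierarchies exist, and they use the cyclic terms to create order. Their size follows a power law whose exponent depends on the game only through a matrix rank.

### 1.2 Definitions

A performance function satisfies $f(x,y)=-f(y,x)$ for trait vectors $x,y\in\mathbb R^T$. We say that $x$ beats $y$ if $f(x,y)>0$. A set of competitors is a **hierarchy** if it can be listed so that each member beats all later members. It is a **strong hierarchy** if, in addition, $f(x_i,x_l)\ge\max\{f(x_i,x_j),f(x_j,x_l)\}$ whenever $i<j<l$. Hierarchies governed by rating differences are strong. Let $N_{\max}$ be the size of the largest hierarchy among $n$ competitors, and let $\mathcal P_n$ be the probability that all $n$ form one.

We make two assumptions.

- **(A1)** The traits are $X_i=z+\kappa\xi_i$. The $\xi_i$ are independent, with a fixed density that is bounded, compactly supported, and bounded away from zero on some ball.
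- **(A2)** The function $f$ is $C^3$ near $(z,z)$, and $g=\nabla_xf(z,z)\ne0$. The skew-symmetric matrix of cross partials $H_{xy}$ at $(z,z)$, restricted as a bilinear form to $g^\perp$, has rank $2m-2$ with $m\ge2$.

For generic $g$ and $H_{xy}$, $m=\lceil T/2\rceil$. We are in the **exact case** if $f$ is quadratic and $g$ is outside the range of $H_{xy}$. This is the generic quadratic game when $T$ is odd.

In any even dimension, $\omega(v,w)=v^\intercal Jw$ is the standard symplectic form, the sum of the terms $v_{2l-1}w_{2l}-v_{2l}w_{2l-1}$. Positive constants $c,C$ may change between lines. Unless called absolute, they may depend on $m$, the game, the density and a tolerance $\eta$. They never depend on $n$, $\kappa$ or the resolution $h$.

### 1.3 Mechanisms for Large Hierarchies

When outcomes are independent coin flips, the largest hierarchy has logarithmic size [4]. For outcomes sampled from a fixed kernel, recent work describes the fluctuations of the number of cyclic triangles [5]. For outcomes given by a bilinear form on $\mathbb R^{2m}$, without ties, iterating the homogeneous-pair theorem of Alon et al. [6] gives a hierarchy of size $n^{c/m}$ with $c$ absolute. We show that, for sampled traits, the order $1/m$ is wrong by a power of $m$.

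Our local model is the Heisenberg group. Antonelli and Young [7] constructed *vertical curves* in that group with Hausdorff dimension larger than that of a vertical line. Such curves are totally ordered by the relation we study [8, §2.2]. Thus the fact that rough ordered sets can outgrow straight ones is theirs, and Section 3.1 gives an explicit finite version of it. Section 3.2 uses random sine sums in the manner of Bourgain [9]. What we add is the existence and universality of the optimal exponent, its meaning for sampled populations, and bounds on its growth with dimension.

The upper bound concerns $N$ unit vectors in $\mathbb R^{2m}$ with $\omega(v_i,v_j)\ge\delta$ for $i<j$. Packing gives $N\le(3/\delta)^{2m}$, and Hilbert's inequality gives $N\le e^{\pi/\delta}$. Results on approximate rank [10] and perturbed triangular matrices [11] treat related patterns, with entries near prescribed values. We reduce the exponent $2m$ to $C\sqrt m$. Our argument is related to the square-root bounds for the log-rank problem [12, 13]. It also borrows the ideas of tilting a measure to control its covariance [14] and of exploiting optimality conditions at an extremal weighting [15].

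### 1.4 Overview

Section 2.1 reduces performance to
$$f_0\big((t,u),(t',u')\big)=t-t'+\omega(u,u'),\qquad (t,u)\in\mathbb R\times\mathbb R^{2m-2}.$$
Here $t$ is a rating, which ranges over an interval of length about $1/\kappa$, and $u$ lists the traits responsible for cycles.

What does similarity predict? In the tube $|u|\le\sqrt h$, ratings that differ by more than $h$ decide the outcome. A slice of the tube with height $h$ holds about $n\kappa h^m$ competitors. Setting that number to one, and taking a competitor from every third slice, produces a hierarchy with about $\kappa^{-1}(n\kappa)^{1/m}$ members.

Why can we do better? If $u$ rotates as we descend the ranking, then $\omega(u,u')$ reinforces the advantage between neighbors. So a helix holds more ranks than a line. Each piece of the helix can be coiled again, and the gains multiply.

Section 2.2 defines an exponent $D_m$ that measures the best possible gain, and bounds it above. Section 2.3 transfers that exponent to sampled populations and states the main result, Theorem 3. Section 3 supplies the lower bounds by construction. The remaining proofs are in the Appendices.

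## 2 Results

### 2.1 Local Model of Performance

Up to positive factors, which do not change who wins, all games satisfying (A2) with a given $m$ have the same local form.

**Lemma 1 (Normal Form).** *Assume (A1) and (A2). There is $\kappa_0>0$ such that, for $\kappa\le\kappa_0$, there are maps $p(x)=(t,u)$ and $\lambda(x)=1+\mathcal O(\kappa)>0$ on the support of the traits with*
$$f(x,y)=\kappa^2\lambda(x)\lambda(y)\,\big[f_0(p(x),p(y))+\mathcal O(\kappa)\big].\tag{1}$$
*The law of $p(X_i)$ is supported in $\{|t|\le C/\kappa,\ |u|\le C\}$ and has density at most $C\kappa$. Its density is at least $c\kappa$ on $I\times U$, where $U$ is a fixed open ball and $I$ is an interval of length at least $c/\kappa\ge1$. In the exact case, $\lambda=1$ and the error in (1) is zero.*

By (1), competitors whose ratings $t$ differ by a large constant are ordered by rating. If $n\kappa\to0$, only a vanishing expected fraction have a closer neighbor, so $N_{\max}/n\to1$ in probability. We therefore study $n\kappa\to\infty$.

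The lift $v(t,u)=(1,-t,u)\in\mathbb R^{2m}$ satisfies $f_0(p,p')=\omega(v(p),v(p'))$. It turns our problem into one about vectors.

### 2.2 Ladder Theory

#### 2.2.1 Tiers

A **ladder** is a finite sequence in $\mathbb R^{2m}$ with $\omega(v_i,v_j)\ge0$ for $i<j$. The **spread** of a sequence is $\max|\omega(v_i,v_j)|$. A **tier** is a run of consecutive terms.

How many tiers are needed to make all contests within a tier close? Let $P_m(h)$ be the least number such that every ladder of spread at most $1$ can be cut into at most $P_m(h)$ tiers of spread at most $h$. Set $P_0=1$.

**Lemma 2 (The Tier Exponent).** *The number $P_m(h)$ is finite, and*
$$D_m:=\lim_{h\to0}\frac{\log P_m(h)}{\log(1/h)}=\inf_{0<h<1}\frac{\log P_m(h)}{\log(1/h)}.\tag{2}$$

Clearly $D_m$ is nondecreasing in $m$. Rating differences can require $1/h$ tiers, so $D_m\ge1$ for $m\ge1$. Tier counts also tolerate small errors.

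**Lemma 3 (Perturbed Ladders).** *For each $m\ge1$ and $h\in(0,1)$ there is $\theta>0$ such that the following hold for sequences in $\mathbb R^{2m}$ of spread at most $1$.*

1. *If $\omega(v_i,v_j)\ge-\theta$ for $i<j$, the sequence can be cut into at most $P_m(h/2)$ tiers of spread at most $h$.*
2. *If the sequence is a ladder, and any $2m$ of its vectors have $|\det|<\theta$, then $P_{m-1}(h/2)$ such tiers suffice.*

#### 2.2.2 Cells

A ladder with many tiers might be too delicate to appear in a random sample. To be sampled, its ranks need volume.

Let $B$ and $B'$ be the closed balls of radii $1/2$ and $1/4$ about the first basis vector $e_1$. A **cell of size $h$** is a set $LB$, where $L^\intercal JL=hJ$ and $\|L\|\le1$. Its volume is $h^m|B|$. A **chain** is a sequence of cells with $\omega\ge0$ on $L_iB\times L_jB$ for $i<j$. Let $\Gamma_m(h)$ be the greatest length of a chain of cells of size $h$.

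**Lemma 4 (Chains of Cells).**

1. *In a chain of cells of size $h$, $\omega\ge h/16$ on $L_iB'\times L_jB'$ for $i<j$.*
2. *Every nonempty open cone contains a chain of at least $c\,\Gamma_m(h)$ cells of size $ch$, where $c$ depends only on the cone.*
3. *The limit $E_m=\lim_{h\to0}\log\Gamma_m(h)/\log(1/h)$ exists, is nondecreasing in $m$, and is at most $D_m$.*

Demanding volume turns out to cost nothing in the exponent.

**Theorem 1 (Tiers and Cells).** *For every $m\ge1$, $\Gamma_m(h)=h^{-D_m+o(1)}$ as $h\to0$. Moreover, $D_1=1$, and $D_m<m$ for $m\ge2$.*

The proof repeatedly subdivides a ladder. At each stage, a tier either spans a cell of comparable size or is nearly of lower rank.

#### 2.2.3 Bounding the Exponent

The bound $D_m<m$ comes from volume, and is far from the truth. To improve it, we choose a distribution on the ladder that balances entropy against the strength of competition.

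Let $s_1\ge s_2\ge\cdots$ denote singular values. For a skew-symmetric matrix $F$ and a probability vector $\nu$, set
$$\operatorname{Ent}(\nu)=-\sum_i\nu_i\log\nu_i,\qquad \Phi(\nu)=\sum_l s_l\Big(\big[\sqrt{\nu_i\nu_j}\,F_{ij}\big]\Big)^{3/4}.$$

**Lemma 5 (Balanced Populations).** *Let $F$ be a real skew-symmetric matrix of rank at most $2m$, with $F_{ij}\ge0$ for $i<j$. If $\mu$ maximizes $\operatorname{Ent}-\Phi$, then $\Phi(\mu)\le C\sqrt m$, with $C$ absolute.*

Applying this lemma at successive scales gives our geometric inequality.

**Theorem 2 (Square-Root Bound).** *Let $0<\delta\le1$. If $v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^{2m}$ and $\omega(v_i,v_j)\ge\delta$ for $i<j$, then*
$$N\le(2m/\delta)^{C\sqrt m},$$
*with $C$ absolute. Consequently, $D_m\le C\sqrt m$.*

The same bound applies to thresholds with margin. Suppose that unit vectors $x_i,y_j\in\mathbb R^m$ satisfy $x_i^\intercal y_j\ge\delta$ for $i<j$ and $x_i^\intercal y_j\le-\delta$ for $i>j$. Then $v_i=(x_i,y_i)/\sqrt2$, with coordinates interleaved, meets the hypothesis.

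### 2.3 Trait Concentration

We now return to sampled populations. Tiers limit the number of hierarchies, while cells produce them. Both of the following lemmas assume (A1), (A2) and $\kappa\le\kappa_0$. In the exact case their lower limits on $h$ can be dropped.

**Lemma 6 (Counting Hierarchies).** *For each $\eta>0$ there is $C\ge1$ with the following property. Let $\kappa\le h\le1$, $M=\lceil C\kappa^{-1}h^{-D_m-\eta}\rceil$ and $\zeta=CM\kappa h^m$. If $\zeta\le1$, then for all $N$,*
$$\mathcal P_N\le4^N\zeta^{\,N-2mM}.$$
*The probability of a strong hierarchy obeys the same bound with $D_m$ replaced by $1$.*

**Lemma 7 (Building Hierarchies).** *For each $\eta>0$ and all sufficiently small $h\ge C\kappa$, there are at least $c\kappa^{-1}h^{-D_m+\eta}$ disjoint regions of trait space, each of probability at least $c\kappa h^m$, such that competitors from distinct regions always form a hierarchy.*

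The two lemmas match at the level of exponents.

**Theorem 3 (The Largest Hierarchy).** *Assume (A1) and (A2). Let $\kappa\le\kappa_0$ and $n\kappa\to\infty$, and put $\gamma_m=D_m/m$.*

1. *If $n\le\kappa^{-m-1}$, then*
$$N_{\max}=\kappa^{-1}(n\kappa)^{\gamma_m+o(1)},$$
*where the $o(1)$ term tends to zero in probability.*
2. *In the same range, for each $\eta>0$, every strong hierarchy has at most $\kappa^{-1}(n\kappa)^{1/m+\eta}$ members with probability tending to one.*
3. *If $n\le\kappa^{-2}$, then*
$$\mathcal P_n=(n\kappa)^{-(1/\gamma_m-1+o(1))\,n}.$$

*In the exact case, all three statements hold without the upper limits on $n$. Finally, with absolute constants,*
$$\frac{6}{5m}<\gamma_m<1,\qquad c\,m^{-2/3}\le\gamma_m\le C\,m^{-1/2}.\tag{3}$$

For a generic game with three or four traits, similarity predicts the exponent $0.5$, while the true exponent exceeds $0.6$. As $m$ grows, the ratio of the true exponent to the predicted one tends to infinity. By part 2, the largest hierarchies are not strong. Their advantages therefore cannot be an increasing function of rating differences, for any choice of ratings.

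## 3 Constructive Demonstration

We now prove the lower bounds in (3). For $q=(t_q,u_q)$ and $\rho>0$, define
$$\phi_{q,\rho}(t,u)=\big(t_q+\rho^2t+\rho\,\omega(u_q,u),\ u_q+\rho u\big).$$
For $p=(t,u)$ and $p'=(t',u')$, expanding gives
$$f_0(\phi_{q,\rho}p,\phi_{q',\rho}p')=f_0(q,q')+\rho^2f_0(p,p')+\rho\,\omega(u_q-u_{q'},u+u').\tag{4}$$
Taking $q=q'$ shows that each map produces a small copy of the game.

**Lemma 8 (Self-Similar Ladders).** *Let $Q\subset\mathbb R\times\mathbb R^{2m-2}$ be bounded and contain $(1,0)$ and $(0,0)$. Let $\rho<1$. Suppose that the maps $\phi_i=\phi_{q_i,\rho}$, $i=1,\dots,N$, send $Q$ into itself, and that $f_0\ge0$ on $\phi_iQ\times\phi_jQ$ for $i<j$. Then $D_m\ge\log N/\log\rho^{-2}$.*

**Proof.** Apply all $N^l$ compositions of length $l$, in lexicographic order, to the pair $(1,0),(0,0)$. The images lift to a ladder whose spread is bounded independently of $l$. It consists of $N^l$ successive pairs, each with advantage $\rho^{2l}$. Hence $P_m(c\rho^{2l})\ge N^l$. ∎

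### 3.1 A Helix in Three Traits

Take $m=2$, $Q=\{|t|\le5,\ |u|\le1\}$, $\rho=1/10$, and the $273$ centers
$$q_i=\Big(-\frac i{28},\ 0.9\cos\frac i8,\ 0.9\sin\frac i8\Big),\qquad -136\le i\le136.$$
Each copy lies in $Q$, since $136/28+0.05+0.09<5$ and $0.9+0.1=1$. Put $x=(j-i)/8$. Since $|f_0|\le11$ on $Q\times Q$, equation (4) reduces the order condition to
$$\tfrac27x+0.81\sin x\ \ge\ 0.11+0.36\,|\sin(x/2)|\qquad\text{for }x\ge\tfrac18.$$

On $[1/8,\pi]$, use $\sin(x/2)\le x/2$. The function $(\frac27-0.18)x+0.81\sin x$ is concave there and exceeds $0.114$ at both ends. On $[\pi,\infty)$, the left side is smallest at $x=\pi+\arccos(200/567)$, where it exceeds $0.48$. The right side is at most $0.47$. Thus, for all $m\ge2$,
$$D_m\ge D_2\ge\frac{\log273}{\log100}>1.21.\tag{5}$$

### 3.2 Many Traits

With more traits we can rotate at many speeds at once. Let $N\ge2$, $Z=\log(4\pi N)$ and $k\ge200Z^3$. Draw $\alpha_1,\dots,\alpha_k$ independently with density $1/(Z\alpha)$ on $[1/(4N),\pi]$. For integers $1\le d<N$,
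$$Z\,\mathbb E\sin(d\alpha_1)=\int_{d/(4N)}^{d\pi}\frac{\sin x}{x}\,dx\in[1.16,\,1.86].$$
Indeed, the integral from $0$ to $d\pi$ lies between its values at $d=2$ and $d=1$, hence in $[1.41,1.86]$, and the omitted part lies in $[0,1/4]$.

By Hoeffding's inequality, the average of the $\sin(d\alpha_l)$ misses its mean by more than $0.1/Z$ with probability at most $2e^{-k/(200Z^2)}<1/N$. So some choice of frequencies works for every $d$. The vectors $u_i=\sqrt{Z/k}\,(\cos i\alpha_l,\sin i\alpha_l)_{l\le k}$ then satisfy
$$1\le\omega(u_i,u_j)\le2\qquad(1\le i<j\le N).\tag{6}$$

Let $K$ be the convex hull of the vectors $\pm u_i$, so that $|\omega|\le2$ on $K\times K$. Take $Q=[-1,1]\times2K$, $q_i=(0,u_i)$ and $\rho=1/20$. Each copy has $|t|\le\rho^2+4\rho$ and $u\in1.1K$, so it lies in $Q$. By (4), an earlier copy has advantage at least $1-10\rho^2-16\rho>0$ over a later one. Hence
$$D_{k+1}\ge\frac{\log N}{\log400}.\tag{7}$$
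Take $N$ as large as $k$ permits, and use (5) for small $m$. This gives $D_m\ge cm^{1/3}$ with $c$ absolute.

## 4 Discussion

The matrix $H_{xy}$ plays two roles. It creates the cycles that prevent a large population from being ranked. It also allows selected subpopulations to hold polynomially more ranks than any strong hierarchy in the same population. Under our assumptions, a single exponent describes both effects.

We have not computed $\gamma_m$ for any $m\ge2$, and its order in $m$ remains between $m^{-2/3}$ and $m^{-1/2}$. This gap is tied to the approximate rank of the greater-than matrix. Hilbert's inequality shows that a system satisfying (6) needs dimension at least $c\log^2N$, while Section 3.2 uses $C\log^3N$. Inequality (7) holds for every such system. So a power saving in the construction would improve our lower bound, and a power saving in our upper bound would improve the $\log^2N$ estimate.

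The upper limits on $n$ keep the cubic Taylor error below the advantages between neighboring ranks. Beyond those limits, higher derivatives of a general game may matter, and we make no claim. We also leave aside concentration where the gradient vanishes, and populations whose traits are dependent through common descent.

## 5 Appendices

We use three elementary facts. Gram matrices are taken with respect to $\omega$.

**(F1)** A finite subset of $\mathbb R^{2m}$ contains a *spanning set* of at most $2m$ vectors $b_l$ such that every member equals $\sum a_lb_l$ with all $|a_l|\le1$. To see this, choose from the set a basis of its span with maximal volume, and apply Cramer's rule.

**(F2)** A real skew-symmetric matrix of rank $2d$ equals $A^\intercal JA$, where $A$ has $2d$ rows and $AA^\intercal=\operatorname{diag}(\sigma_1,\dots,\sigma_{2d})$. Here $\sigma_1=\sigma_2\ge\sigma_3=\sigma_4\ge\cdots$ are its nonzero singular values. This is the real Schur form.

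**(F3)** If a sequence cannot be cut into at most $k$ tiers of spread at most $h$, then there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_k<j_k$ with $|\omega(v_{i_l},v_{j_l})|>h$. This follows by cutting greedily. Conversely, such pairs force $k+1$ tiers.

### 5.1 The Local Model and the Exponent

**Proof of Lemma 1.** Take $z=0$. As in [1], Taylor expansion gives
$$f(x,y)=r(x)-r(y)+x^\intercal H_{xy}y+\mathcal O(\kappa^3),\qquad r(x)=g^\intercal x+\tfrac12x^\intercal H_{xx}x,$$
where $H_{xx}$ is the Hessian in the first argument. Choose $e$ with $g^\intercal e=1$. In the exact case, choose it in the kernel of $H_{xy}$. Write $x=(g^\intercal x)e+x_\perp$. Choose linear coordinates $(\bar u,w)$ on $g^\perp$ in which $x_\perp^\intercal H_{xy}y_\perp=\omega(\bar u(x),\bar u(y))$. With $b(x)=e^\intercal H_{xy}x$,
$$x^\intercal H_{xy}y=(g^\intercal x)\,b(y)-(g^\intercal y)\,b(x)+\omega(\bar u(x),\bar u(y)).$$
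Replacing $g^\intercal x$ and $g^\intercal y$ here by $r(x)$ and $r(y)$ costs $\mathcal O(\kappa^3)$. So (1) holds with
$$\lambda=1+b,\qquad t=\frac{r}{\kappa^2\lambda},\qquad u=\frac{\bar u}{\kappa\lambda}.$$
In the exact case $b=0$, and no error occurs.

As $\kappa\to0$, the map $\xi\mapsto(\kappa t,u,w/\kappa)$, evaluated at $x=\kappa\xi$, converges in $C^1$ on bounded sets to an invertible linear map. The density bounds follow by changing variables and integrating out $w$. ∎

**Proof of Lemma 2.** Consider a ladder of spread at most $1$. The Gram matrix of its spanning set has norm at most $2m$. Factor it as $A^\intercal JA$, and replace each vector $\sum a_lb_l$ by $Aa$. This preserves all values of $\omega$ and places the ladder in the ball of radius $2m$.

For pairs as in (F3) and $l<l'$, we have $\omega(v_{j_l},v_{i_{l'}}-v_{i_l})>h$. Thus the $v_{i_l}$ are $h/(2m)$-separated, and $P_m(h)$ is finite. Cutting tiers again gives $P_m(hh')\le P_m(h)P_m(h')$. Since $P_m$ is monotone, Fekete's lemma gives (2). ∎

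**Proof of Lemma 3.** Let $k$ be the claimed number of tiers, and suppose there are counterexamples with $\theta\to0$. Extract $2k$ vectors from each by (F3). Along a subsequence, their Gram matrices converge. The limit has rank at most $2m$ and entries in $[0,1]$ above the diagonal. Its entries in positions $(2l-1,2l)$ are at least $h$.

In part 2, each $2m\times2m$ minor is a product of two determinants of size less than $\theta$. The limit then has rank below $2m$, hence at most $2m-2$.

By (F2), the limit is the Gram matrix of a ladder in $\mathbb R^{2m}$, or in $\mathbb R^{2m-2}$ for part 2. That ladder needs $k+1$ tiers of spread at most $h/2$, a contradiction. ∎

**Proof of Lemma 4.** Sizes multiply under composition, and can be lowered by scaling $L$. Orthogonal maps commuting with $J$ have size $1$ and act transitively on the sphere. For $\rho\le1$, the map $\operatorname{diag}(1,\rho^2,\rho,\dots,\rho)$ has size $\rho^2$ and sends $B$ within angle $\rho$ of $e_1$. Therefore
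$$\text{every circular cone of half-angle }\rho\le1\text{ contains a cell of size }\rho^2.\tag{8}$$

*Part 1.* Let $x,y\in B'$ and $|a|,|b|\le1/4$. Average the chain inequalities at $(x+a,y+b)$ and $(x-a,y-b)$. This gives $\omega(L_ix,L_jy)\ge-a^\intercal L_i^\intercal JL_jb$. The matrix $L_i^\intercal JL_j$ has determinant of modulus $h^{2m}$, so its norm is at least $h$. Optimize over $a$ and $b$.

*Part 2.* In a longest chain, choose $x_i\in B'$ with $|L_ix_i|\ge\|L_i\|/4$. Fix a small $\rho<1/4$. By (8), the cone over the ball of radius $\rho$ about $x_i$ contains a cell $R_iB$ of size $c(\rho)$. The cells $L_iR_iB$ form a chain, and each lies within angle $\arcsin4\rho$ of $L_ix_i$. By pigeonholing, a fixed fraction of the directions $L_ix_i$ lie within angle $\rho$ of one direction. If $\rho$ is small enough, one orthogonal map commuting with $J$ moves these cells into the given cone.

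*Part 3.* By part 1, the centers $L_ie_1$ show that $\Gamma_m(h)\le P_m(h/17)$. Next, apply part 2 to the interior of the cone over $B$, and compose with the maps of another chain. This gives $\Gamma_m(chh')\ge c\,\Gamma_m(h)\Gamma_m(h')$. So the monotone function $c\,\Gamma_m(h/c)$ is supermultiplicative, and $E_m$ exists.

Finally, extend the maps of a chain to $L_i\oplus\sqrt h\,I_2$. By part 1, the images of $B'\times\{|y|\le1/4\}$ still satisfy the chain inequality. The cone over that set contains a fixed cell. Hence $\Gamma_{m+1}(ch)\ge\Gamma_m(h)$. ∎

**Proof of Theorem 1.** Fix $\beta>D_{m-1}$, where $D_0=0$. Choose $h_0<1$ with $P_{m-1}(h_0/2)\le h_0^{-\beta}$, and take $\theta$ from Lemma 3 for $h_0$. Start with a ladder of spread at most $1$, placed in the ball of radius $2m$. We cut it repeatedly, so that tiers of generation $j$ have spread at most $h=h_0^j$.

Call such a tier *full* if it contains $2m$ vectors forming a matrix $W$ with $|\det W|\ge\theta h^m$. Cut each full tier into at most $P_m(h_0)$ tiers of the next generation. By Lemma 3, after rescaling, each remaining tier needs at most $h_0^{-\beta}$.

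For a full tier, $W^\intercal JW/h$ has entries bounded by $1$ and determinant at least $\theta^2$. It thus equals $A^\intercal JA$ with $\|A\|,\|A^{-1}\|\le C$. Then $L=WA^{-1}$ satisfies $L^\intercal JL=hJ$ and $\|L\|\le C$. The columns of $W$ generate the cone $L(A\mathbb R_+^{2m})$, and $A\mathbb R_+^{2m}$ contains a circular cone of half-angle $c$. By (8), the convex cone generated by the tier contains a cell of size $ch$.

These cells form a chain, so generation $j$ has at most $\Gamma_m(ch_0^j)$ full tiers. Summing the resulting recursion gives
$$P_m(h_0^j)\le h_0^{-\beta j}+P_m(h_0)\sum_{i<j}h_0^{-\beta(j-1-i)}\,\Gamma_m(ch_0^i).\tag{9}$$
Hence $D_m\le\max\{D_{m-1},E_m\}$. Induction and Lemma 4 now give $D_m=E_m$.

Cells in a chain have disjoint interiors, since $\omega$ takes both signs on $V\times V$ for every nonempty open $V$. They lie in a fixed ball, so $\Gamma_m(h)=\mathcal O(h^{-m})$. This proves $D_m\le m$ and $D_1=1$.

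For $m\ge2$ we claim that $\Gamma_m(h)=o(h^{-m})$. Otherwise there are chains with $h\to0$ whose unions have volume bounded below. Their indicators have a nonzero weak-* limit $\psi$ along a subsequence, and the threefold tensor products converge to $\psi^{\otimes3}$. A cyclic triple, with all three products strictly positive, must lie in a single cell. Such triples have total measure $\mathcal O(h^{2m})$. So almost no triple in $\{\psi>0\}$ is cyclic.

After negating this set if necessary, a part of positive measure has positive first coordinate. Project that part radially onto the hyperplane where the first coordinate is $1$, and take the set where the projected measure has positive density. We obtain a set $S\subset\mathbb R\times\mathbb R^{2m-2}$ of positive measure in which almost no triple is cyclic for $f_0$.

The sets $\phi_{q,\rho}(\{|t|\le1,|u|\le1\})$ are the balls of a doubling metric on the Heisenberg group. By Lebesgue's density theorem, $S$ fills a fraction arbitrarily close to $1$ of some such ball. By (4), all these balls contain the same fraction of cyclic triples. That fraction is positive, as is seen by taking $t=0$ and placing $u$ at the vertices of a centered equilateral triangle in the first coordinate plane. This contradiction proves the claim.

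Now take $m-1<\beta<m$ in (9). The claim gives $P_m(h_0^j)=o(h_0^{-mj})$. Since (2) is an infimum, $D_m<m$. ∎

### 5.2 The Square-Root Bound

All constants in this section are absolute. We use the Hölder and Mirsky inequalities for singular values [16]:
$$\Big(\sum_l s_l(XY)^{3/4}\Big)^2\le\sum_l s_l(X)^{3/2}\sum_l s_l(Y)^{3/2},\qquad \sum_l\big(s_l(X)-s_l(Y)\big)^2\le\|X-Y\|_{\rm Fro}^2.$$
We also use Hilbert's inequality [17]: the matrix with entries $1/(b-a)$ for $a\neq b$, and zero diagonal, has operator norm at most $\pi$. Write $\mathrm{KL}(\nu\|\mu)=\sum\nu_i\log(\nu_i/\mu_i)$.

**Proof of Lemma 5.** Restrict to the support of $\mu$, and assume $\Phi(\mu)>0$. Apply (F2) to $[\sqrt{\mu_i\mu_j}F_{ij}]$. This gives $w_i\in\mathbb R^{2d}$, $d\le m$, with $F_{ij}=\omega(w_i,w_j)$. Put $\Sigma_\nu=\sum\nu_iw_iw_i^\intercal$. Then $\Sigma:=\Sigma_\mu=\operatorname{diag}(\sigma_1,\dots,\sigma_{2d})$ is positive definite, with decreasing, paired entries. Let $\tau=\operatorname{tr}\Sigma$.

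*Step 1: changing the second moments costs entropy.* By Hölder's inequality, $\Phi(\nu)\le\operatorname{tr}\Sigma_\nu^{3/4}$, with equality at $\mu$. So $\mu$ also maximizes $\operatorname{Ent}(\nu)-\operatorname{tr}\Sigma_\nu^{3/4}$. The first-order condition says that $\log\mu_i+\frac34w_i^\intercal\Sigma^{-1/4}w_i$ is constant in $i$. Therefore
$$\begin{aligned}\mathrm{KL}(\nu\|\mu)&=\operatorname{Ent}(\mu)-\operatorname{Ent}(\nu)+\tfrac34\operatorname{tr}\big[\Sigma^{-1/4}(\Sigma_\nu-\Sigma)\big]\\&\ge\operatorname{tr}\Sigma^{3/4}-\operatorname{tr}\Sigma_\nu^{3/4}+\tfrac34\operatorname{tr}\big[\Sigma^{-1/4}(\Sigma_\nu-\Sigma)\big].\end{aligned}$$
Let $(e_a,\sigma_a)$ and $(e_b',\sigma_b')$ be any orthonormal eigensystems of $\Sigma$ and $\Sigma_\nu$. The last inequality reads
$$\mathrm{KL}(\nu\|\mu)\ge\sum_{a,b}(e_a^\intercal e_b')^2\,\Delta(\sigma_a,\sigma_b'),\qquad \Delta(x,y)=x^{3/4}+\tfrac34x^{-1/4}(y-x)-y^{3/4}.\tag{10}$$
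The function $\Delta$ is nonnegative and convex in $y$. For $y\le x/2$ it is at least $(\frac58-2^{-3/4})x^{3/4}\ge x^{3/4}/40$.

*Step 2: the top eigenvalue is bounded.* With $\mu$-probability at least $1/2$, the projection of $w_i$ onto the first coordinate plane has squared length at most $4\sigma_1$. That projection lies within angle $\pi/10$ of one of five equally spaced lines. So, for some unit vector $e$ in the plane, the event
$$(e^\intercal w_i)^2\le4\sigma_1\sin^2(\pi/10)$$
has probability at least $1/10$. Let $\nu$ be $\mu$ conditioned on this event. Then $e^\intercal\Sigma_\nu e\le\sigma_1/2$. Since $e$ is an eigenvector of $\Sigma$, (10) and convexity give $\sigma_1^{3/4}\le40\log10$.

*Step 3: populations near $\mu$ interact strongly.* Fix an even $j$ with $4\le j\le2d$, and set $x_j=j\sigma_j^{3/4}$. Suppose that $\mathrm{KL}(\nu\|\mu)$ and $\mathrm{KL}(\nu'\|\mu)$ are at most $x_j/2560$. We claim that
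$$s_3\big(\Sigma_\nu^{1/2}J\Sigma_{\nu'}^{1/2}\big)\ge\sigma_j/4.\tag{11}$$

Let $\Pi$ project onto the first $j$ coordinates. Let $R$ and $R'$ be the spectral projections of $\Sigma_\nu$ and $\Sigma_{\nu'}$ for eigenvalues above $\sigma_j/2$. By (10), $\|\Pi(I-R)\|_{\rm Fro}^2\le j/64$, and likewise for $R'$. Hence
$$\|\Pi J\Pi-\Pi RJR'\Pi\|_{\rm Fro}\le\sqrt j/4.$$
The matrix $\Pi J\Pi$ has $j$ singular values equal to $1$. By Mirsky's inequality, at least $3j/4\ge3$ singular values of $\Pi RJR'\Pi$ are at least $1/2$. So $s_3(RJR')\ge1/2$. Finally, $RJR'$ is obtained from $\Sigma_\nu^{1/2}J\Sigma_{\nu'}^{1/2}$ by multiplying on each side by a matrix of norm at most $(\sigma_j/2)^{-1/2}$. This proves (11).

*Step 4: the order produces populations that interact weakly.* We claim that, for each integer $M\ge2$, there are $\nu,\nu'$ with
$$\mathrm{KL}(\nu\|\mu),\ \mathrm{KL}(\nu'\|\mu)\le2\log M,\qquad s_3\big(\Sigma_\nu^{1/2}J\Sigma_{\nu'}^{1/2}\big)\le\ell:=\frac{\pi\tau}{\log^2M}.\tag{12}$$

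Split $\mu$ into $M$ consecutive parts of equal mass, dividing atoms if needed. Normalize the parts to probability vectors $\mu^{(a)}\le M\mu$, and let $\bar w_a$ be the corresponding means of $w_i$. Hilbert's inequality gives
$$2\sum_{a<b}\frac{\omega(\bar w_a,\bar w_b)}{b-a}\le\pi\sum_a|\bar w_a|^2\le\pi M\tau.$$
Also, $\sum_{a<b}1/(b-a)=M\sum_{l=2}^M1/l\ge\frac12M\log M$. So some $a<b$ have $\omega(\bar w_a,\bar w_b)\le\pi\tau/\log M$.

Among $\nu,\nu'$ supported within the supports of $\mu^{(a)},\mu^{(b)}$, minimize
$$\nu^\intercal F\nu'+\ell\,\big[\mathrm{KL}(\nu\|\mu^{(a)})+\mathrm{KL}(\nu'\|\mu^{(b)})\big].$$
The minimum is at most $\ell\log M$. The first term is nonnegative, because $F_{ik}\ge0$ for $i\le k$. So both divergences are at most $\log M$. The divergences from $\mu$ are then at most $2\log M$.

Perturb the minimizer to $(1+\varepsilon\varphi)\nu$ and $(1+\varepsilon\psi)\nu'$, where $\varphi$ and $\psi$ have mean $0$ and variance $1$ under $\nu$ and $\nu'$ respectively. The coefficient of $\varepsilon^2$ must be nonnegative:
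$$\sum_{i,k}\nu_i\nu'_k\varphi_i\psi_kF_{ik}+\ell\ge0.$$
Thus $[\sqrt{\nu_i\nu'_k}F_{ik}]$ has norm at most $\ell$ after one direction is projected out on each side. Those projections change it by a matrix of rank at most $2$, so its third singular value is at most $\ell$. Its nonzero singular values are those of $\Sigma_\nu^{1/2}J\Sigma_{\nu'}^{1/2}$. This proves (12).

*Step 5: comparison.* If $x_j\ge10^4$, take $M=\lfloor e^{x_j/5120}\rfloor$. Then (11) and (12) give $\sigma_j\le C\tau/x_j^2$, that is, $\sigma_j\le C\tau^{2/5}j^{-4/5}$. If $x_j<10^4$, then $\sigma_j\le Cj^{-4/3}$. Summing over the eigenvalue pairs, and using Step 2 for the first pair, gives
$$\tau\le C+C\tau^{2/5}m^{1/5}.$$
Hence $\tau\le Cm^{1/3}$, and $\Phi(\mu)\le(2m)^{1/4}\tau^{3/4}\le C\sqrt m$. ∎

**Proof of Theorem 2.** Let $F_{ij}=\omega(v_i,v_j)$, and let $C_0\ge1$ be the constant of Lemma 5. Put $\Psi(\beta)=\max_\nu[\operatorname{Ent}(\nu)-\beta\Phi(\nu)]$, attained at $\mu_\beta$. Applying Lemma 5 to $\beta^{4/3}F$ gives $\beta\Phi(\mu_\beta)\le C_0\sqrt m$. Hence
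$$\Psi(2\beta)\ge\Psi(\beta)-C_0\sqrt m.$$
Since $|v_i|\le1$, Hölder's inequality gives $\Phi\le(2m)^{1/4}$. So $\Psi(1)\ge\log N-(2m)^{1/4}$.

If all $\nu_i\le1/2$, then
$$\Phi(\nu)\ge\Big(\sum_{i,j}\nu_i\nu_jF_{ij}^2\Big)^{3/8}\ge(\delta^2/2)^{3/8}\ge\delta/2.$$
Let $2^k$ be the first power of two exceeding $2C_0\sqrt m/\delta$. Then $\mu_{2^k}$ must have an atom of mass above $1/2$, so $\Psi(2^k)\le\log2+\frac12\log N$. Combining these bounds,
$$\tfrac12\log N\le\log2+(2m)^{1/4}+kC_0\sqrt m\le C\sqrt m\,\log(2m/\delta).$$
Apply this to the centers of a chain, with $\delta=h/16$. Theorem 1 then gives $D_m\le C\sqrt m$. ∎

### 5.3 Sampled Populations

Write $D=D_m$, and identify each competitor with its lifted vector $v(p(x))$.

**Proof of Lemma 6.** Divide the range of $t$ into $\mathcal O(1/\kappa)$ slabs of unit height. By Lemma 1, the members of a hierarchy in one slab form a sequence of spread at most some $C_1$, with $\omega(v_i,v_j)\ge-C_1h$ for $i<j$.

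Choose $h_0<1$ with $P_m(h_0/2)\le h_0^{-D-\eta}$, and take $\theta$ from Lemma 3. Part 1 of that lemma applies, after rescaling, to tiers of spread at most $C_1h_0^j$ as long as $\theta h_0^j\ge h$. Iterating cuts the sequence into $\mathcal O(h^{-D-\eta})$ tiers of spread $\mathcal O(h)$. Over all slabs there are at most $M$ tiers.

For a strong hierarchy, take a spanning set $b_l$ of the members in a slab. For members $v,v'$, (F1) gives
$$|\omega(v,v')|=|\omega(v,v'-v)|\le\sum_l|\omega(b_l,v')-\omega(b_l,v)|.$$
Within the slab, $\omega$ differs from $f/\kappa^2$ by $\mathcal O(h)$. The advantage $f/\kappa^2$ of a fixed member is bounded there, and is monotone along the list. So $\mathcal O(1/h)$ tiers of spread $\mathcal O(h)$ suffice in each slab.

Now choose a spanning set in each tier. The tier lies in the parallelepiped $\{\sum a_lb_l:|a_l|\le1\}$. If there are $2m$ spanning vectors, their squared determinant equals the determinant of their Gram matrix, which is $\mathcal O(h^{2m})$. If there are fewer, the parallelepiped is null. In both cases its volume is $\mathcal O(h^m)$. It contains the pyramid with apex $0$ over its section at first coordinate $1$, so that section also has volume $\mathcal O(h^m)$. An independent competitor lands there with probability $\mathcal O(\kappa h^m)$.

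Among $N$ competitors there are at most $2^N$ choices for the set of all spanning members, which has size at most $2mM$. Fix that set and condition on its traits. If it is a hierarchy, list it by slab and then by rank. The spanning sets are runs in this list, so there are at most $2^N$ ways to group them. For each grouping into at most $M$ spanning sets of spread $\mathcal O(h)$, every other competitor must land in a set of probability at most $\zeta$. A union bound finishes the proof. ∎

**Proof of Lemma 7.** By Theorem 1 and Lemma 4, for small $h$ the cone over $v((0,1)\times U)$ contains a chain of at least $h^{-D+\eta}$ cells $L_iB$ of size $h$. Let $K_i\subset(0,1)\times U$ be the radial projection of $L_iB'$.

Vectors in $L_iB'$ have first coordinate in $(0,5/4]$. So $f_0\ge h/25$ on $K_i\times K_j$ for $i<j$, and the $K_i$ are disjoint. Comparing $L_iB'$ with the pyramid of height $5/4$ generated by $K_i$ gives $|K_i|\ge ch^m$.

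Place at least $c/\kappa$ translates of this family along the $t$-axis in $I\times U$, separated by a large constant. Translation preserves $f_0$, and higher translates have advantage at least $1$ over lower ones. If $h\ge C\kappa$, the error in (1) changes none of these signs. The preimages of these sets under $p$ are the required regions. ∎

**Proof of Theorem 3.** The bounds (3) follow from Theorems 1 and 2 and Section 3. In particular, $1<D<m$. Fix $\eta>0$ with $1<D-2\eta$ and $D+2\eta<m$.

*Upper bounds in parts 1 and 2.* Take $h=(n\kappa)^{-1/m}$. The limit on $n$ gives $h\ge\kappa$. In Lemma 6, $n\zeta=CM$, and eventually $h^m\le\zeta\le1$. For $N=\lceil Mh^{-\eta}\rceil$,
$$\Pr\{N_{\max}\ge N\}\le\binom nN\mathcal P_N\le\Big(\frac{4en\zeta}{N}\Big)^N\zeta^{-2mM}\le(Ch^\eta)^N\,h^{-2m^2M}\to0.$$
Here $N=\mathcal O\big(\kappa^{-1}(n\kappa)^{(D+2\eta)/m}\big)$. For strong hierarchies, replace $D$ by $1$.

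*Lower bound in part 1.* Apply Lemma 7 with $h=A(n\kappa)^{-1/m}$, for a large constant $A$. Each region is occupied with probability at least $1/2$, and the occupation indicators are negatively correlated. The number of regions tends to infinity. By Chebyshev's inequality, at least a quarter are occupied with probability tending to one. On that event, $N_{\max}\ge c\kappa^{-1}(n\kappa)^{(D-\eta)/m}$.

*Part 3.* For the upper bound, take $h=(n\kappa)^{-1/(D+2\eta)}$. If $n\le\kappa^{-2}$, then $h\ge\kappa$. In Lemma 6, $M=o(n)$ and $\zeta=\mathcal O(h^{m-D-\eta})$. Therefore
$$\limsup\frac{\log\mathcal P_n}{n\log(n\kappa)}\le-\frac{m-D-\eta}{D+2\eta}.$$

For the lower bound, take $h=(n\kappa)^{-1/(D-2\eta)}$. If $n\le\kappa^{-2}$, then $h/\kappa\ge n\kappa h\to\infty$. Lemma 7 eventually supplies at least $n$ regions. Placing one competitor in each of $n$ regions gives $\mathcal P_n\ge n!\,(c\kappa h^m)^n$. Therefore
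$$\liminf\frac{\log\mathcal P_n}{n\log(n\kappa)}\ge1-\frac m{D-2\eta}.$$

Let $\eta\to0$ throughout. The upper limits on $n$ were used only to compare $h$ with $\kappa$, which is unnecessary in the exact case. ∎

## References

1. C. Cebra and A. Strang, *Similarity suppresses cyclicity: why similar competitors form hierarchies*, arXiv:2205.08015.
2. C. Cebra and A. Strang, *The almost sure evolution of hierarchy among similar competitors*, arXiv:2402.06005.
3. A. Strang, K. C. Abbott and P. J. Thomas, *The network HHD: quantifying cyclic competition in trait-performance models of tournaments*, SIAM Review 64 (2022).
4. P. Erdős and L. Moser, *On the representation of directed graphs as unions of orderings*, Publ. Math. Inst. Hungar. Acad. Sci. 9 (1964).
5. S. Chatterjee and B. B. Bhattacharya, *Transitivity in inhomogeneous random tournaments*, arXiv:2606.02340.
6. N. Alon, J. Pach, R. Pinchasi, R. Radoičić and M. Sharir, *Crossing patterns of semi-algebraic sets*, J. Combin. Theory Ser. A 111 (2005).
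7. G. Antonelli and R. Young, *Vertical curves and vertical fibers in the Heisenberg group*, preprint (2024).
8. G. Antonelli and R. Young, *Area of Hölder curves and coarea formula on the Heisenberg group*, arXiv:2605.15987.
9. J. Bourgain, *Sur les sommes de sinus*, Orsay harmonic analysis seminar, Exposé 3 (1983).
10. N. Alon, T. Lee, A. Shraibman and S. Vempala, *The approximate rank of a matrix and its algorithmic applications*, STOC (2013).
11. T. Milo, *Perturbed triangular matrices have high rank: proof and applications*, arXiv:2612.14876.
12. S. Lovett, *Communication is bounded by root of rank*, J. ACM 63 (2016).
13. B. Sudakov and I. Tomon, *Matrix discrepancy and the log-rank conjecture*, arXiv:2311.18524.
14. R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. 23 (2013).
15. O. Regev and N. Stephens-Davidowitz, *A reverse Minkowski theorem*, Ann. of Math. 199 (2024).
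16. R. Bhatia, *Matrix Analysis*, Springer (1997).
17. H. L. Montgomery and R. C. Vaughan, *Hilbert's inequality*, J. London Math. Soc. 8 (1974).
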